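\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket,cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qon}{Q_{\mathrm{on}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Mixed-State Distribution in Quantum Switch Networks:\\ The Memory Cost of an Unknown Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

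\begin{abstract}
We ask how much memory a quantum switch can save by knowing in advance the order in which its links will succeed. The switch distributes a target state to $n$ users, each link supplies one Bell pair, and the cost is the largest number of qubits that the switch ever stores between arrivals. For graph states, Hu \textit{et al.} recently showed that the optimal cost is attainable with no knowledge of the order, and the same is true for every pure state. We show that for mixed states this knowledge can reduce the memory from linear to constant.

First, we give an explicit eight-qubit state that is, up to local Clifford gates, a graph state with correlated Pauli noise. For $n/8$ copies of it, there are two arrival orders such that two qubits suffice if the switch is told which one will occur, whereas $\Omega(n)$ qubits are necessary if it is not. The lower bound tolerates a small constant error on every copy and is optimal up to a constant factor. Second, we give an explicit $n$-qubit state for which three qubits suffice under \emph{every} order that is announced in advance, whereas exact distribution under an unannounced order requires $\Theta(n/\log n)$ qubits. Both lower bounds allow arbitrary switch operations, unlimited classical memory, and local operations and classical communication among all nodes after the order has become known.
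\end{abstract}

\section{Introduction}
A quantum switch distributes a multipartite state by consuming Bell pairs that it shares with remote users. The pairs are created at unpredictable times, so the switch must carry quantum information from early arrivals to later ones. The Factory protocol \cite{avis} stores every Bell half until the last link succeeds, and Piecemaker \cite{piecemaker} releases some of them earlier. Hu \textit{et al.}~\cite{hu} determined the optimum for graph states. Once a set of users has been served, the switch needs as many qubits as the cut-rank of that set, and their stabilizer-transition protocol holds exactly that many.

Their protocol is online: it uses no information about future arrivals. Their lower bound, however, also applies to a switch that knows the whole order beforehand. Knowing the order therefore saves nothing. In this paper, we ask whether this remains true when the target is mixed, for example when it is a noisy graph state.

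A mixed target gives the switch a choice, because it may realize any ensemble of pure states with the correct average. Different orders can favor different ensembles. This alone does not create a gap. An online switch can refine its choice as users arrive, and once the order is known, the early users can rotate and measure their qubits in order to repair an unsuitable choice. A lower bound has to exclude all such strategies.

Earlier work on sequential generation treats the order as known. Sch\"on \textit{et al.}~\cite{schon} identified sequentially generated pure states with matrix product states, and Li \textit{et al.}~\cite{emitter} found the minimum number of emitters for a graph state. Recent papers optimize the emission order \cite{revis}, study sequentially generated mixed states \cite{yauk}, and separate sequential from collective preparation under restricted operations \cite{lipka}. Voronova \cite{voronova} separates random from adversarial order for quantum streaming algorithms, which compute on classical inputs. In entanglement theory, the closest precedents are states that are separable for several partitions through different decompositions, such as those of Bennett \textit{et al.}~\cite{upb} and Smolin \cite{smolin}. The cost of receiving classical information late has been studied for state discrimination \cite{bww}. To our knowledge, no memory gap between known and unknown orders has previously been shown for state distribution.

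We prove two results.
\begin{itemize}
\item For copies of a noisy eight-qubit graph state, a single bit of advance information reduces the memory from $\Omega(n)$ qubits to two (Theorem~\ref{thm:two}). The bit says which of two fixed orders will occur. The informed protocol uses only Clifford operations, Pauli measurements, and classical randomness. The lower bound holds even with a small constant error per copy. Its constants come from a compactness argument and are not explicit. Since $n/2$ qubits always suffice, the worst-case ratio of online to informed memory is $\Theta(n)$.

\item A nearly linear gap remains when every order is cheap. We construct a state that an informed switch can distribute with three qubits under each of the $n!$ orders, while every exact online protocol needs at least $n/(15\log n)-1$ qubits (Theorem~\ref{thm:all}). The state has Schmidt number at most eight across every bipartition. Thus, the online memory of exact distribution is not bounded by any function of the largest Schmidt number. This second result does not tolerate constant error.
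\end{itemize}

\textit{Notation:} Logarithms are in base two. For a state $\sigma$ or $\psi$ and a set $T$ of systems, $\sigma_T$ or $\psi_T$ is the reduced state, and $S(T)$ is its von Neumann entropy when the state is clear. The support of an operator is its range, and the support of a coefficient vector is its set of nonzero coordinates. Both are denoted by $\supp$. For operators, $\|\cdot\|_1$ is the trace norm. Tensor signs in Pauli strings are omitted.

\section{Problem Formulation}
\subsection{Quantum Network Model}
We use the star network of \cite{hu}, with users $V=\{1,\ldots,n\}$. The links succeed one at a time, in an order $\pi=(\pi_1,\ldots,\pi_n)$, and each link supplies exactly one Bell pair. We write $A_k\defeq\{\pi_1,\ldots,\pi_k\}$ and call $A_k|V\setminus A_k$ a \emph{prefix cut}.

Step $k$ begins when the link of $\pi_k$ succeeds. During a step, the switch and the users may perform any finite sequence of local operations and classical communication (LOCC), with finite-dimensional ancillas and finitely many outcomes. Classical memory is free, and no other entanglement is supplied. After step $n$, each user outputs one qubit. A protocol uses \emph{memory at most $q$} under $\pi$ if, for all measurement outcomes, the switch holds at most $q$ qubits at the end of every step.

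\begin{definition}
A protocol is \emph{informed} if all of its steps may depend on $\pi$. It is \emph{online} if, for every $k$, its first $k$ steps depend on $\pi$ only through $(\pi_1,\ldots,\pi_k)$. Let $Q(\rho,\pi)$ be the least memory of an informed protocol that outputs exactly $\rho$ under $\pi$. Let $\Qon(\rho)$ be the least $q$ such that one online protocol outputs exactly $\rho$ with memory at most $q$ under every order.
\end{definition}

For the analysis, we resolve every local operation into individual Kraus operators, and we regard every discarded system as measured in some basis by its holder. The protocol ignores these extra outcomes, so its output is unchanged. A list of outcomes is called a \emph{branch}. On each branch, the joint state of the network is pure.

\begin{lemma}\label{lem:branch}
Consider a protocol with memory at most $q$, and let $\chi\defeq2^q$. Fix $k$, and let $A=A_k$.
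\begin{enumerate}
\item In the state $\omega_c$ on a branch $c$ at the end of step $k$, the reduced state of each user has rank at most $2$, and that of $A$ has rank at most $\chi$.
\item There is a subspace $E_c\subseteq(\C^2)^{\otimes A}$ of dimension at most $\chi$, determined by $\omega_c$, such that the final state $\psi$ on any continuation of $c$ satisfies
\begin{align}
\supp\psi_A\subseteq\Big(\bigotimes_{v\in A}G_v\Big)E_c
\end{align}
for some $2\times2$ matrices $G_v$.
\end{enumerate}
In particular, every final branch state has Schmidt rank at most $\chi$ across every prefix cut.
\end{lemma}

\begin{Proof}
Local Kraus operators cannot increase a Schmidt rank. Hence the rank of a user is $1$ before its link succeeds and at most $2$ afterwards. In $\omega_c$, the users outside $A$ are therefore in pure states, and the rank of $A$ equals the rank of the switch. This proves the first claim.

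Let $O$ consist of the switch and the users outside $A$. By compressing the support of each user in $A$ into a qubit, we can write $\omega_c=(\bigotimes_{v\in A}J_v\otimes I_O)\omega'$, where $J_v$ maps $\C^2$ to the system of $v$ and $\omega'_A$ has rank at most $\chi$. Set $E_c\defeq\supp\omega'_A$. All later Bell pairs lie inside $O$. Thus, $\psi$ is proportional to $(\bigotimes_{v\in A}K_v\otimes K_O)\omega_c$ for some linear maps $K_v$ and $K_O$, and we take $G_v=K_vJ_v$.
\end{Proof}

\subsection{Existing Protocols}
The following baseline combines the lower-bound argument of \cite{hu} with the sequential construction of \cite{schon}. We include it for completeness.

\begin{lemma}\label{lem:baseline}
Every pure state $\psi$ has an online protocol that holds $\lceil\log\rank\psi_{A_k}\rceil$ qubits after step $k$. For every state $\rho$, the value $Q(\rho,\pi)$ is the least $q$ such that $\rho$ is a mixture of pure states with Schmidt rank at most $2^q$ across all prefix cuts of $\pi$. Moreover, $\Qon(\rho)\le\lfloor n/2\rfloor$.
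\end{lemma}

\begin{Proof}
The switch prepares $\psi$ and stores the unsent qubits compressed onto the support of their reduced state. At each arrival, it decompresses, teleports the requested qubit, and compresses again. For a mixed target, it first samples a pure state from a decomposition. This gives all the upper bounds. The converse for $Q(\rho,\pi)$ follows from Lemma~\ref{lem:branch}.
\end{Proof}

Thus, there is no gap for any pure target. For a pure stabilizer target, the protocol of \cite{hu} attains the same memory using Clifford operations and Pauli measurements.

\section{A Linear Memory Gap for Noisy Graph States}\label{sec:two}
We construct a state for which two orders force different amounts of entanglement among the early users. Both orders also force each early user to be maximally entangled with the others. This leaves no room for a later repair by LOCC.

\subsection{The Target State and Its Two Decompositions}
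Consider eight qubits $a_1,\ldots,a_4,b_1,\ldots,b_4$. Let $H\defeq\{a_1,\ldots,a_4\}$, and split the other four qubits in two ways:
\begin{align}
L_1=\{b_1,b_2\},\quad R_1=\{b_3,b_4\},\qquad L_2=\{b_1,b_3\},\quad R_2=\{b_2,b_4\}.
\end{align}
Let $\Pi\defeq\frac14(I+XXXX)(I+ZZZZ)\otimes IIII$, which projects $H$ onto the $[[4,2,2]]$ code. The operators
\begin{align}
g_1&=XXII\otimes XIZX, & g_2&=IXXI\otimes ZIIZ,\nonumber\\
g_3&=YIYI\otimes IXXX, & g_4&=XZYI\otimes IZZZ \label{eq:gens}
\end{align}
commute with each other and with $\Pi$. For $p\in\F_2^4$, let $g_p\defeq\prod_ig_i^{p_i}$. Our eight-qubit state is
\begin{align}
\tau\defeq\frac{\Pi}{64}\Big(I+\frac15\sum_{p\ne0}g_p\Big)=\frac45\cdot\frac{\Pi}{64}+\frac15\cdot\frac{\Pi}{64}\prod_{i=1}^4(I+g_i).
\end{align}
Take any pure stabilizer state in the range of $\Pi$ that is fixed by all $g_i$. Then $\tau$ is diagonal in the basis formed by its Pauli images. Hence, up to local Clifford gates, $\tau$ is a graph state subjected to a random Pauli error.

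For $w\in\{1,2\}$, write $g_p=g_p^H\otimes g_p^{L_w}\otimes g_p^{R_w}$, where the factors are Pauli strings with signs. Inspection of \eqref{eq:gens} shows that the restrictions of the four generators to each of $L_1,R_1,L_2,R_2$ are independent. Their restrictions to $H$ are independent modulo $XXXX$ and $ZZZZ$. Thus, as $p$ ranges over the $15$ nonzero labels, each factor ranges over the $15$ nontrivial two-qubit Pauli operators, up to sign. On $H$, these are the logical operators of the code.

\begin{definition}
A \emph{line} is a set of three nonzero labels whose sum is zero. Let $\mathcal L_w$ be the set of lines whose operators commute separately on $H$, on $L_w$, and on $R_w$.
\end{definition}

\begin{lemma}\label{lem:decomp}
For each $w$, the set $\mathcal L_w$ consists of five lines that partition the nonzero labels. Moreover, $\tau$ is a mixture of pure stabilizer states that are products across $H|L_w|R_w$.
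\end{lemma}

\begin{Proof}
Fix $p\neq0$. The labels whose operators commute with $g_p$ on $H$ form a hyperplane, and so do those whose operators commute with $g_p$ on $L_w$. Since the full operators commute, equality of these hyperplanes would make $g_p^{R_w}$ commute with all two-qubit Pauli operators. They are therefore distinct, and their intersection is a two-dimensional space containing $p$. Its nonzero elements form the unique line of $\mathcal L_w$ through $p$. It follows that
\begin{align}
\tau=\frac15\sum_{\lambda\in\mathcal L_w}\frac{\Pi}{64}\Big(I+\sum_{p\in\lambda}g_p\Big).
\end{align}
Each summand is a normalized projector. The operators of $\lambda$ define a stabilizer basis on $L_w$, one on $R_w$, and, together with $XXXX$ and $ZZZZ$, one on $H$. The projector is diagonal in the product of these bases.
\end{Proof}

Each $\mathcal L_w$ gives a complete set of mutually unbiased bases of the code. We are using the known facts that all complete sets have the same second moments \cite{kr}, and that different complete sets can have different entanglement \cite{lbz}.

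\subsection{Rigidity of the Decompositions}
We next show that the partition determines the average entanglement inside $H$.

\begin{lemma}\label{lem:rigid}
Let $\alpha\otimes\beta\otimes\gamma$ be a random product of density operators on $H$, $L_w$, and $R_w$ whose mean is $\tau$. Then, almost surely, $\alpha$ is pure and its single-qubit marginals are maximally mixed. Moreover, $\E S(\alpha_{a_1a_2})=s_w$, where
\begin{align}
s_1=\frac85,\qquad s_2=\frac75.
\end{align}
\end{lemma}

\begin{Proof}
Almost surely, $\alpha$ is supported on the code. Let $x_p,y_p,z_p$ be the expectations of the three factors of $g_p$ in $\alpha,\beta,\gamma$. Then $\sum_{p\ne0}x_p^2=4\Tr\alpha^2-1\le3$, and similarly for $y_p$ and $z_p$. Hence,
\begin{align}
\sum_{p\ne0}x_py_pz_p\le\frac13\sum_{p\ne0}\big(|x_p|^3+|y_p|^3+|z_p|^3\big)\le\frac13\sum_{p\ne0}\big(x_p^2+y_p^2+z_p^2\big)\le3.
\end{align}
The mean of the left side is $\sum_{p\ne0}\Tr(\tau g_p)=3$, so equality holds throughout almost surely. Thus, $\alpha$ is pure, and there is a set $\lambda$ of exactly three labels such that $x_py_pz_p=1$ on $\lambda$ and $x_p=y_p=z_p=0$ on the other nonzero labels.

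If two Pauli operators have expectation $\pm1$ in a state, then they commute, and their product also has expectation $\pm1$. Therefore, $\lambda\in\mathcal L_w$. Since $\Pr[p\in\lambda]=\Tr(\tau g_p)=1/5$, the line $\lambda$ is uniform on $\mathcal L_w$.

Up to signs, the stabilizer group of $\alpha$ is generated by $XXXX$, $ZZZZ$, and the $g_p^H$ with $p\in\lambda$. No single-qubit Pauli operator commutes with both code stabilizers, so the single-qubit marginals are maximally mixed. The only nontrivial strings on $a_1a_2$ that commute with both are $XXII$, $ZZII$, and $YYII$. They are the restrictions of $g_1$, $g_3g_4$, and $g_1g_3g_4$, whose labels form a line $\lambda_*$. Consequently,
\begin{align}
S(\alpha_{a_1a_2})=2-\log\big(1+|\lambda\cap\lambda_*|\big).
\end{align}
We have $g_3g_4=\pm ZZII\otimes IYYY$. This operator commutes with $g_1$ on $H$, $L_1$, and $R_1$, but it anticommutes with $g_1$ on $L_2$. Hence $\lambda_*\in\mathcal L_1$, and the five entropies for $w=1$ are $0,2,2,2,2$. For $w=2$, the three labels of $\lambda_*$ lie on three different lines, and the entropies are $1,1,1,2,2$.
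\end{Proof}

We also need an approximate version. Given an eight-qubit state $\sigma$, measure each qubit in an independent, uniformly random Pauli basis, and record the basis and the result. Let $Y^H,Y^L,Y^R$ be the records on $H,L_w,R_w$, and define
\begin{align}
D_w(\sigma)\defeq I(Y^H;Y^LY^R)+I(Y^HY^L;Y^R).
\end{align}
This function is continuous and nonnegative. Since the measurement is informationally complete, $D_w$ vanishes only on products across $H|L_w|R_w$.

\begin{corollary}\label{cor:stable}
For every $\theta>0$, there is $\delta>0$ such that, for both $w$, every random state $\sigma$ with $\|\E\sigma-\tau\|_1\le\delta$ and $\E D_w(\sigma)\le\delta$ satisfies
\begin{align}
\E S(\sigma_H)\le\theta,\qquad \E\sum_{v\in H}\big(1-S(\sigma_v)\big)\le\theta,\qquad \big|\E S(\sigma_{a_1a_2})-s_w\big|\le\theta.\label{eq:stable}
\end{align}
\end{corollary}

\begin{Proof}
Otherwise, for some $w$, there is a sequence of counterexamples with $\delta\to0$. The set of eight-qubit states is compact, so a subsequence of their laws converges weakly. The limit has mean $\tau$ and is supported on products. By Lemma~\ref{lem:rigid}, the three left sides of \eqref{eq:stable} vanish for the limit. Entropy is continuous, so they tend to zero along the subsequence. This is a contradiction.
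\end{Proof}

\subsection{Lower Bound for Online Protocols}
The entropy of a cut cannot increase on average under LOCC \cite{bprst}. The next lemma also limits how much it can decrease. Its proof uses the step-by-step entropy accounting of \cite{bprst,lpsw}.

\begin{lemma}\label{lem:locc}
Consider a finite LOCC protocol that starts from a pure state and is resolved into pure branches. For a set $T$ of parties, let $\Delta(T)$ be the initial entropy of $T$ minus its expected final entropy. Then
\begin{align}
0\le\Delta(T)\le\sum_{P}\Delta(\{P\}),
\end{align}
where the sum is over all parties.
\end{lemma}

\begin{Proof}
By telescoping, it suffices to treat one operation, performed by a party $P$ with outcome $U$. A set and its complement have the same value of $\Delta$, so we may assume that $P\notin T$. The average state of $T$ is then unchanged, which gives $\Delta(T)=I(U;T)\ge0$. By data processing, this is at most the mutual information between $U$ and all parties other than $P$, which equals $\Delta(\{P\})$. The other terms in the sum are nonnegative.
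\end{Proof}

Now take $N$ copies of $\tau$, with one user for each qubit. Under the order $\pi^w$, the $N$ blocks $H$ arrive first, followed by the $N$ blocks $L_w$ and then the $N$ blocks $R_w$. The users of a block arrive consecutively, and the first $4N$ arrivals are identical in $\pi^1$ and $\pi^2$.

\begin{theorem}\label{thm:two}
There are constants $\varepsilon,c_0>0$ such that the following hold for every $n=8N$.
\begin{enumerate}
\item For $w\in\{1,2\}$, we have $Q(\tau^{\otimes N},\pi^w)\le2$. Clifford operations, Pauli measurements, and classical randomness suffice.
\item Suppose that an online protocol uses memory at most $q$ under both $\pi^1$ and $\pi^2$. Let $\rho_i^w$ be the reduced state of its output on copy $i$ under $\pi^w$. If
\begin{align}
\frac1N\sum_{i=1}^N\|\rho^w_i-\tau\|_1\le\varepsilon,\qquad w=1,2,\label{eq:error}
\end{align}
then $q\ge c_0n$.
\end{enumerate}
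\end{theorem}

\begin{Proof}
For the first claim, the switch samples each copy from the decomposition in Lemma~\ref{lem:decomp}. The result is a pure stabilizer state that is a product over consecutive blocks of at most four users. Its entropy across every prefix cut is at most $2$, so the protocol of \cite{hu} distributes it with two qubits.

For the second claim, set $\theta=1/100$, choose $\delta\le\theta$ from Corollary~\ref{cor:stable}, and set $\varepsilon=\delta$. We assume that $q\le\delta^2N/2$ and derive a contradiction. This proves the claim with $c_0=\delta^2/16$.

\medskip\noindent\emph{Step 1: Making a typical copy nearly a product.} We use the conditioning argument of \cite{rt,bh}. Fix $w$, and let $k=\lceil\delta N\rceil$. After the protocol ends, choose a uniformly random ordering $i_1,\ldots,i_N$ of the copies and an independent uniform $J\in\{1,\ldots,k\}$. Measure the copies $i_1,\ldots,i_{J-1}$ as in the definition of $D_w$. Let $\sigma$ be the state of copy $i_J$, conditioned on the branch of the protocol, on the random choices, and on these records. Since $i_J$ is uniform and the measurements act on other copies, \eqref{eq:error} gives $\|\E\sigma-\tau\|_1\le\delta$.

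To bound $\E D_w(\sigma)$, fix the final branch state and the ordering, and imagine measuring all of $i_1,\ldots,i_k$. Let $U_j$ be the record $Y^H$ of copy $i_j$, and let $W_j$ be its record $Y^LY^R$. The chain rule gives
\begin{align}
I(U_{\le j};W_{\le j})\ge I(U_{<j};W_{<j})+I(U_j;W_j\mid U_{<j}W_{<j}).
\end{align}
The two sequences come from opposite sides of the prefix cut at $4N$. By Lemma~\ref{lem:branch} and the Holevo bound,
\begin{align}
\sum_{j=1}^kI(U_j;W_j\mid U_{<j}W_{<j})\le I(U_{\le k};W_{\le k})\le q.
\end{align}
Hence the first term of $D_w(\sigma)$ has mean at most $q/k$. The same argument at the prefix cut $6N$ bounds the second term. Therefore, $\E D_w(\sigma)\le2q/k\le\delta$, and \eqref{eq:stable} holds.

\medskip\noindent\emph{Step 2: Estimating the final entropies.} Let $H_i$ be the block $H$ of copy $i$, and let $T_i$ be its pair $\{a_1,a_2\}$. Set $A=\bigcup_iH_i$ and $T=\bigcup_iT_i$. In this step, all entropies refer to the pure state after the measurements of Step~1, and $\E_w$ denotes expectation under $\pi^w$.

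Fewer than $\delta N$ copies have been measured, and their qubits are in pure states. Given the measured copies and their records, $i_J$ is uniform among the remaining copies. Thus, for any nonnegative function $f$ of a copy's state, the expected sum of $f$ over the unmeasured copies lies between $(1-\delta)N\,\E f(\sigma)$ and $N\,\E f(\sigma)$.

We have $S(T)=\sum_i[S(T_i)-I(T_i;T_1\cdots T_{i-1})]$ and
\begin{align}
0\le I(T_i;T_1\cdots T_{i-1})\le I(H_i;T_1\cdots T_{i-1})\le2S(H_i).
\end{align}
Combining these relations with \eqref{eq:stable}, $\delta\le\theta$, and $s_w\le2$ gives
\begin{align}
N(s_w-5\theta)\le\E_wS(T)&\le N(s_w+\theta),\label{eq:cut}\\
\E_w\sum_{v\in A}\big(1-S(v)\big)&\le\theta N+4\delta N\le5\theta N.\label{eq:slack}
\end{align}

\medskip\noindent\emph{Step 3: Comparing the two orders.} Let $s_*$ be the expected entropy of the users in $T$, including their ancillas, in the branch state at the end of step $4N$. Since the protocol is online, $s_*$ is the same for both orders.

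Regard each user in $A$ as a party, and merge the switch and all other users into one party $O$. Everything after step $4N$, including Step~1 of this proof, is LOCC among these parties. By Lemma~\ref{lem:branch}, it starts with $S(v)\le1$ for $v\in A$ and $S(O)\le q$. Lemma~\ref{lem:locc} and \eqref{eq:slack} give
\begin{align}
\E_wS(T)\le s_*\le\E_wS(T)+5\theta N+q.
\end{align}
We use the left inequality for $w=1$ and the right inequality for $w=2$. By \eqref{eq:cut},
\begin{align}
N\Big(\frac85-5\theta\Big)\le s_*\le N\Big(\frac75+6\theta\Big)+q.
\end{align}
This gives $q\ge0.09N$, which contradicts $q\le\delta^2N/2$.
\end{Proof}

\begin{remark}
The gap has the largest possible order. If $Q(\rho,\pi)=0$ for some $\pi$, then $\rho$ is fully separable and $\Qon(\rho)=0$. Otherwise, Lemma~\ref{lem:baseline} gives $\Qon(\rho)\le\lfloor n/2\rfloor\,Q(\rho,\pi)$ for every $\pi$.
\end{remark}

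\section{A Nearly Linear Gap When Every Order Is Cheap}\label{sec:all}
Theorem~\ref{thm:two} does not bound the informed memory under other orders. One could still hope that $\Qon(\rho)$ is small whenever $Q(\rho,\pi)$ is small for all $\pi$. We now show that it need not be.

The target will require Bell pairs along some perfect matching of a set of data users. Any matching is acceptable, so an informed switch pairs users that arrive one after another. However, the support of the target forces a description of the matching to appear in a second register. If that register is served first, an online switch must choose the matching too early.

\subsection{The Target State}
Let $n\ge512$, $r\defeq2\lfloor n/\log n\rfloor$, and $h\defeq n-r-3$. Divide the users into a flag register $F$ of three qubits, a label register $A$ of $h$ qubits, and a data register $B$ of $r$ qubits. Vectors are written in the order $F,A,B$, and the basis of $F$ is $\ket0,\ldots,\ket7$.

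Let $m$ be the number of perfect matchings of $B$. For a perfect matching $M$ and $x\in\F_2^r$, the \emph{label} $\ell(M,x)$ consists of $M$ and the parities $x_i+x_j$ for $\{i,j\}\in M$. For a label $\ell$ with matching $M$, let $K_\ell\defeq\{x:\ell(M,x)=\ell\}$. For fixed $M$, these sets partition $\F_2^r$ into $2^{r/2}$ sets of size $2^{r/2}$.

There are $m2^{r/2}=r!/(r/2)!\le r^{r/2}$ labels. For $n\ge512$,
\begin{align}
\frac r2\log r+r+3\le n-\frac{n}{\log n}(\log\log n-3)+3\le n,
\end{align}
and thus $2^h\ge r^{r/2}\ge2^r$. We can therefore assign distinct computational basis states $\ket\ell$ of $A$ to the labels. Likewise, we assign distinct basis states $\ket{\bar y}$ of $A$ to the strings $y\in\F_2^r$.

Fix a reference matching $M_0$, and let $\kappa\defeq2^{-r/4}$. For $x,y\in\F_2^r$, define the vectors
\begin{align}
u_y&\defeq\tfrac12\big(\ket1\ket0^{\otimes h}+\ket2\ket1^{\otimes h}+\ket3\ket+^{\otimes h}+\ket4\ket{\bar y}\big)\ket y,\\
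e_x&\defeq\ket5\ket0^{\otimes h}\ket x,\qquad t_{M,x}\defeq m^{-1/2}\ket6\ket{\ell(M,x)}\ket x,\\
z_{M,x}&\defeq e_x+\kappa t_{M,x},\qquad z_x\defeq z_{M_0,x},\qquad d_{M,x}\defeq t_{M,x}-t_{M_0,x}.
\end{align}
Note that $z_{M,x}=z_x+\kappa d_{M,x}$. Writing $[f]\defeq ff^\dagger$ for a vector $f$, we define $\rho_n$ by
\begin{align}
\mathcal N\rho_n\defeq2\sum_y[u_y]+2\sum_x[z_x]+2\sum_{M,x}[d_{M,x}]+\kappa^3\sum_{x,y}(-1)^{x\cdot y}\big(z_xu_y^\dagger+u_yz_x^\dagger\big).\label{eq:rho}
\end{align}
The last sum is traceless, so $\Tr\rho_n=1$ for
\begin{align}
\mathcal N=2^{r+1}\Big(2+\frac{\kappa^2}{m}+\frac{2(m-1)}m\Big)\le8\cdot2^r.\label{eq:norm}
\end{align}

\subsection{Achievability Under a Known Order}
\begin{lemma}\label{lem:upper}
The operator $\rho_n$ is a state. It satisfies $Q(\rho_n,\pi)\le3$ for every $\pi$, and $\Qon(\rho_n)\le r/2+2$.
\end{lemma}

\begin{Proof}
Fix any matching $M$, and let $\ell$ range over its labels. Define
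\begin{align}
f_{y,\ell}=u_y+\kappa\sum_{x\in K_\ell}(-1)^{x\cdot y}z_{M,x},\quad f'_{x,y}=u_y-(-1)^{x\cdot y}d_{M,x},\quad f''_x=z_x-\kappa d_{M,x}.
\end{align}
There are $\kappa^{-2}$ values of $\ell$, and $\kappa^4\sum_y(-1)^{(x+x')\cdot y}$ equals $1$ if $x=x'$ and $0$ otherwise. Expanding gives
\begin{align}
\kappa^2\sum_{y,\ell}[f_{y,\ell}]&=\sum_y[u_y]+\sum_x[z_{M,x}]+\kappa^3\sum_{x,y}(-1)^{x\cdot y}\big(z_{M,x}u_y^\dagger+u_yz_{M,x}^\dagger\big),\\
\kappa^4\sum_{x,y}[f'_{x,y}]&=\sum_y[u_y]+\sum_x[d_{M,x}]-\kappa^4\sum_{x,y}(-1)^{x\cdot y}\big(d_{M,x}u_y^\dagger+u_yd_{M,x}^\dagger\big).
\end{align}
Also, $[z_{M,x}]+[f''_x]=2[z_x]+2\kappa^2[d_{M,x}]$. Since $z_{M,x}-\kappa d_{M,x}=z_x$, we obtain
\begin{align}
\mathcal N\rho_n={}&\kappa^2\sum_{y,\ell}[f_{y,\ell}]+\kappa^4\sum_{x,y}[f'_{x,y}]+\sum_x[f''_x]\nonumber\\
&+(1-2\kappa^2)\sum_x[d_{M,x}]+2\sum_{M'\ne M}\sum_x[d_{M',x}].\label{eq:decomp}
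\end{align}
All coefficients are nonnegative, so $\rho_n$ is a state.

Each vector $f'$, $f''$, or $d$ is a sum of at most six product vectors of the $n$ qubits. Its Schmidt rank across any cut is therefore at most $6$. The remaining vectors are
\begin{align}
f_{y,\ell}=u_y+\big(\ket5\ket0^{\otimes h}+\kappa m^{-1/2}\ket6\ket\ell\big)\otimes\kappa\sum_{x\in K_\ell}(-1)^{x\cdot y}\ket x.
\end{align}
The last factor is a product of Bell states on the pairs of $M$. Across a cut that separates $j$ pairs, $f_{y,\ell}$ thus has Schmidt rank at most $4+2\cdot2^j$.

Given $\pi$, list the users of $B$ in order of arrival, and match the first with the second, the third with the fourth, and so on. Every prefix cut then has $j\le1$, so all Schmidt ranks are at most $8$. If we use $M_0$ regardless of $\pi$, then $j\le r/2$, and all Schmidt ranks are at most $2^{r/2+2}$. Both bounds now follow from Lemma~\ref{lem:baseline}.
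\end{Proof}

\subsection{Lower Bound Under an Unknown Order}
The users in $A$ could try to rewrite the label after the order is revealed. The first three terms of $u_y$ prevent this. The reason is the classical fact that a point of the projective line is determined by its cross-ratio with three fixed points. We apply this invariant to all qubits at once, as is done for polynomial entanglement invariants \cite{gw}.

\begin{lemma}\label{lem:frame}
For every subspace $E\subseteq(\C^2)^{\otimes h}$, there is a subspace $\widehat E\subseteq(\C^2)^{\otimes h}$ with $\dim\widehat E\le(\dim E)^4$ and the following property. If $G=\bigotimes_vG_v$ is any product of $2\times2$ matrices such that $GE$ contains $\ket0^{\otimes h}$, $\ket1^{\otimes h}$, and $\ket+^{\otimes h}$, then $GE\subseteq\widehat E$.
\end{lemma}

\begin{Proof}
Define a linear map $R:(\C^2)^{\otimes4}\to\C^2$ by
\begin{align}
R(\xi_1\otimes\xi_2\otimes\xi_3\otimes\xi_4)=\sqrt2\,\big(\det(\xi_4,\xi_2)\det(\xi_1,\xi_3)\ket0+\det(\xi_1,\xi_4)\det(\xi_3,\xi_2)\ket1\big).
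\end{align}
Then $R(\ket0\otimes\ket1\otimes\ket+\otimes\xi)=\xi$, and $R\,G_v^{\otimes4}=(\det G_v)^2R$ for every matrix $G_v$. Let $\mathcal R$ act on four copies of the register by applying $R$ to the four copies of each qubit, and set $\widehat E\defeq\mathcal R(E^{\otimes4})$. The dimension bound is immediate. For $G$ as in the statement and any $\xi\in GE$, linearity gives
\begin{align}
\xi=\mathcal R\big(\ket0^{\otimes h}\otimes\ket1^{\otimes h}\otimes\ket+^{\otimes h}\otimes\xi\big)\in\mathcal R\,G^{\otimes4}(E^{\otimes4})\subseteq\widehat E,
\end{align}
because $\mathcal R\,G^{\otimes4}=\prod_v(\det G_v)^2\,\mathcal R$.
\end{Proof}

\begin{theorem}\label{thm:all}
For every $n\ge512$, the state $\rho_n$ satisfies $Q(\rho_n,\pi)\le3$ for every arrival order $\pi$, whereas its exact online distribution requires
\begin{align}
\frac{n}{15\log n}-1\le\Qon(\rho_n)\le\frac{n}{\log n}+2.
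\end{align}
\end{theorem}

\begin{Proof}
The upper bounds are given by Lemma~\ref{lem:upper}. Consider an exact online protocol with memory at most $q$, and let $\chi=2^q$. Choose a uniformly random subset $C\subseteq B$. Let the users arrive in the order $A$, $C$, $B\setminus C$, $F$, with increasing indices inside each set. Since the protocol is online, the branch $c$ at the end of step $h$ is independent of $C$. Let $\psi$ be the final branch state.

\medskip\noindent\emph{Step 1: The target forces large supports.} Since the protocol is exact, $\psi\in\supp\rho_n$. By \eqref{eq:rho}, we can write
\begin{align}
\psi=\sum_y\alpha_yu_y+\sum_{M,x}\gamma_{M,x}z_{M,x}.
\end{align}
For a label $\ell$ with matching $M$, let $\beta_\ell\defeq\sum_{x\in K_\ell}\gamma_{M,x}\ket x$, and let $b\defeq\sum_\ell\beta_\ell$. Then
\begin{align}
\alpha_y=u_y^\dagger\psi,\qquad b_x=e_x^\dagger\psi,\qquad \kappa m^{-1/2}\beta_\ell=\big(\bra6_F\bra\ell_A\otimes I_B\big)\psi.\label{eq:coeffs}
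\end{align}
The vectors $u_y$ and $e_x$ together are orthonormal, so $\|\alpha\|_2\|b\|_2\le1/2$. Define $\Theta\defeq\sum_{x,y}(-1)^{x\cdot y}u_ye_x^\dagger$. By \eqref{eq:rho} and \eqref{eq:norm},
\begin{align}
\E\,\psi^\dagger\Theta\psi=\Tr(\Theta\rho_n)=\frac{4^r\kappa^3}{\mathcal N}\ge\frac{2^{r/4}}8.\label{eq:witness}
\end{align}
On the other hand, the Cauchy--Schwarz inequality gives
\begin{align}
|\psi^\dagger\Theta\psi|\le\sum_y|\alpha_y|\sum_x|b_x|\le\frac12\sqrt{|\supp\alpha|\,|\supp b|}.\label{eq:cs}
\end{align}

\medskip\noindent\emph{Step 2: The branch $c$ fixes a short list of labels.} Take $E_c$ from Lemma~\ref{lem:branch} and $\widehat E_c$ from Lemma~\ref{lem:frame}. Restrict the functionals $\bra\ell$ to $\widehat E_c$, and select from them a basis of their span. The selected labels form a set $\Lambda_c$ that depends only on $c$ and has at most $\chi^4$ elements.

Suppose that $\alpha\ne0$. For each $y\in\supp\alpha$, contract $\psi$ with $\bra j_F\bra y_B$ for $j=1,2,3,4$. This shows that $\supp\psi_A$ contains $\ket0^{\otimes h}$, $\ket1^{\otimes h}$, $\ket+^{\otimes h}$, and $\ket{\bar y}$. Lemmas~\ref{lem:branch} and~\ref{lem:frame} then give
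\begin{align}
|\supp\alpha|\le\chi,\qquad \supp\psi_A\subseteq\widehat E_c.\label{eq:alpha}
\end{align}
On $\widehat E_c$, every $\bra\ell$ is a linear combination of the selected functionals. By \eqref{eq:coeffs}, every $\beta_\ell$ is the corresponding combination of the vectors $\beta_{\ell'}$ with $\ell'\in\Lambda_c$. Hence,
\begin{align}
\supp b\subseteq\bigcup_{\ell\in\Lambda_c}\supp\beta_\ell.\label{eq:list}
\end{align}

\medskip\noindent\emph{Step 3: A fixed label contributes little.} Let $\nu(\ell,C)$ be the number of pairs in the matching of $\ell$ that are not separated by $C|B\setminus C$. The state $\psi$ has Schmidt rank at most $\chi$ across the prefix cut after $A\cup C$. By \eqref{eq:coeffs}, $\beta_\ell$ therefore has rank at most $\chi$ as a matrix with rows indexed by $x_C$ and columns indexed by $x_{B\setminus C}$.

For $x\in K_\ell$, either bit of a pair determines the other. Hence both the row and the column of $x$ determine all its bits on the separated pairs. The matrix is thus block diagonal, with one block for each pattern on these pairs. At most $\chi$ blocks are nonzero, and each block contains $2^{\nu(\ell,C)}$ elements of $K_\ell$. Therefore,
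\begin{align}
|\supp\beta_\ell|\le\chi\,2^{\nu(\ell,C)}.\label{eq:block}
\end{align}
For fixed $\ell$, the $r/2$ pairs are separated independently with probability $1/2$, so $\E_C\,2^{\nu(\ell,C)}=(3/2)^{r/2}$.

We now combine \eqref{eq:witness}--\eqref{eq:block}. Branches with $\alpha=0$ contribute nothing to \eqref{eq:witness}. Jensen's inequality and the independence of $c$ and $C$ give
\begin{align}
\frac{2^{r/4}}8\le\frac12\Big(\chi^2\,\E\sum_{\ell\in\Lambda_c}2^{\nu(\ell,C)}\Big)^{1/2}\le\frac12\,\chi^3\Big(\frac32\Big)^{r/4}.
\end{align}
Taking logarithms, and using $\log(4/3)>2/5$ and $r\ge2n/\log n-2$, we conclude that
\begin{align}
q\ge\frac r{12}\log\frac43-\frac23\ge\frac r{30}-\frac23\ge\frac n{15\log n}-1.
\end{align}
\end{Proof}

\begin{remark}
Theorem~\ref{thm:all} does not extend to constant error for this target. The last sum in \eqref{eq:rho} contributes trace norm at most $2^{-r/4}$ to $\rho_n$. Without it, the state is a mixture of sums of at most four product vectors, and it can be distributed online with two qubits.
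\end{remark}

\begin{remark}
Both theorems depend on the rule of \cite{hu} that each link supplies one Bell pair. If each link supplied $2q$ pairs, an online switch with $q$ qubits could give every two consecutive arrivals $q$ shared Bell pairs. Once $\pi$ is known, the users could run any informed protocol from Lemma~\ref{lem:baseline} with memory $q$ themselves, teleporting its register along this chain.
\end{remark}

\section{Illustrative Example}
Table~\ref{tab:lines} lists the two decompositions of the state $\tau$ from Section~\ref{sec:two}. For each copy, an informed switch selects one of the five rows for its order uniformly at random. It then sends the four users in $H$ a code state that is an eigenstate of the listed operators.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lc|lc}
\multicolumn{2}{c|}{Order $\pi^1$} & \multicolumn{2}{c}{Order $\pi^2$}\\
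Operators on $H$ & $S(a_1a_2)$ & Operators on $H$ & $S(a_1a_2)$\\ \hline
$XXII,\ YYII,\ ZZII$ & 0 & $YYII,\ YIYI,\ IYYI$ & 1\\
$XIXI,\ YIYI,\ ZIZI$ & 2 & $ZZII,\ ZIZI,\ IZZI$ & 1\\
$IYYI,\ YXZI,\ YZXI$ & 2 & $XXII,\ ZYXI,\ YZXI$ & 1\\
$IZZI,\ ZXYI,\ ZYXI$ & 2 & $XIXI,\ ZXYI,\ YXZI$ & 2\\
$IXXI,\ XZYI,\ XYZI$ & 2 & $IXXI,\ XZYI,\ XYZI$ & 2
\end{tabular}
\caption{The lines of $\mathcal L_1$ and $\mathcal L_2$, shown by their restrictions to $H$, up to sign.}
\label{tab:lines}
\end{table}

Under $\pi^1$, the first two rows give products of two Bell pairs. Under $\pi^2$, they give four-qubit GHZ states. The average state is $\tau$ in both cases, but the first ensemble has an extra $1/5$ ebit per copy across $a_1a_2|a_3a_4$. If the switch prepares for $\pi^2$ and $\pi^1$ occurs, the users cannot create the missing entanglement. In the opposite case, they can remove the excess only by lowering their individual entropies, and Lemma~\ref{lem:rigid} requires these to stay maximal.

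\section{Conclusion}
For pure targets, an online quantum switch needs no more memory than one that knows the arrival order. We showed that this fails for mixed targets when each link supplies one Bell pair. For copies of a noisy graph state, uncertainty between two orders raises the memory from two qubits to $\Theta(n)$, even with a small constant error per copy. For exact distribution, a state can require $\Theta(n/\log n)$ qubits online although three suffice under every known order.

Two questions remain about states that need only constant memory under every known order. We do not know whether their exact online memory can be linear in $n$, or whether it can be unbounded when constant error is allowed.

\end{document}
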